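# One Vertex for All Concave Potentials with a Common Ratio: Simultaneous Near-Minimization and the Square Root of the Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the data-fidelity potential $\psi$ and the regularization potential $\varphi$ are both concave on $\mathbb R_+$, the resulting objective is minimized at a *vertex*: a point determined by fitting some data entries and annihilating some prior operators. The set of vertices does not depend on the potentials, but the best vertex does. We quantify this dependence. For any operators with trivial common kernel, any data, any regularization parameter and any family of concave pairs with the same ratio $\psi/\varphi$, a single vertex minimizes all objectives of the family within a factor $C\sqrt\kappa$. Here $C$ is an absolute constant and $\kappa$ is the circuit imbalance of the stacked operator. When row weights and data are arbitrary, the order $\sqrt\kappa$ is optimal for every operator. Equality of the ratios can be relaxed to equality up to a bounded factor, and no further. For denoising and inpainting with first-order differences on any graph, $\kappa=1$. In that case, for integer data and equal ratios, we compute such a vertex in randomized polynomial time. The constants are large and have not been optimized.

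**Keywords:** Image restoration, Concave regularization, Concave data fidelity, Simultaneous approximation, Circuit imbalance, Randomized rounding.

## 1 Introduction

A signal or image $u\in\mathbb R^p$ is often restored from data $v\in\mathbb R^q$ by minimizing

$$\sum_{i\in I}\psi\big(|\langle a_i,u\rangle-v[i]|\big)+\beta\sum_{j\in J}\varphi\big(|\langle g_j,u\rangle|\big),\qquad\beta>0. \tag{1}$$

We call *potential* any concave function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ and $f(t)>0$ for $t>0$. This includes all potentials considered by Nikolova [14]. A jump at zero is allowed, and $t^0$ denotes the counting potential, equal to $1$ for $t>0$.

Stack the $a_i$ and the $g_j$ as the rows $h_e$ of a matrix $H$. Then (1) is a particular case of

$$\mathfrak F_f(u)=\sum_e f_e\big(|\langle h_e,u\rangle-b_e|\big), \tag{2}$$

where $b$ is any vector and the *model* $f=(f_e)$ assigns a potential to each row. Throughout, we assume

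**H1** $\ker H=\{0\}$.

A point $u$ is a *vertex* if the rows $h_e$ with $\langle h_e,u\rangle=b_e$ span $\mathbb R^p$. It is a *$\gamma$-minimizer* for $f$ if $\mathfrak F_f(u)\le\gamma\min\mathfrak F_f$.

We look for one vertex that serves a whole nonempty family $\mathcal P$ of models. The family satisfies **one** of the following two assumptions.

**H2** *For any $f,\tilde f\in\mathcal P$, the function $\tilde f_e/f_e$ on $(0,\infty)$ does not depend on $e$. In this case we set $D=1$.*

**H3** *All models have the form (1) with the same $\beta$. For some $D\ge1$, any two of their ratios $R=\psi/\varphi$ and $\tilde R=\tilde\psi/\tilde\varphi$ satisfy $R\le D\tilde R$ on $(0,\infty)$.*

For instance, the family of all pairs with $\psi=\varphi$ satisfies both assumptions with $D=1$. So does the family of pairs $(t^{\alpha},t^{\alpha+c})$ with $c$ fixed and exponents in $[0,1]$.

The operator enters through one number. Let $W$ be the range of $H$. A nonzero $g\in W$ is *elementary* if no nonzero vector of $W$ has its support strictly contained in that of $g$. The *circuit imbalance* [5] is

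$$\kappa=\max\big\{|g_e|/|g_{e'}|:\ g\text{ elementary},\ g_{e'}\ne0\big\}.$$

It is finite, and it equals $1$ when $H$ is totally unimodular.

Our main result, Theorem 1, is that under H1 and either H2 or H3 there is a vertex $\hat u$ such that

$$\mathfrak F_f(\hat u)\le C\,D^2\sqrt\kappa\;\min\mathfrak F_f\qquad\text{for all }f\in\mathcal P, \tag{3}$$

where $C$ is an absolute constant.

### 1.1 Motivation

Nikolova [14] showed that, under strict concavity and a rank condition, the local minimizers of (1) are vertices. For coercive, strictly concave potentials with infinite slope at zero, she also showed the converse. The linear system that defines a vertex involves neither the potentials nor $\beta$. These serve only to select a vertex, so the modeling question is which of their features matter for the selection. Exact minimizers give a discouraging answer.

*Example 1.* For $k\ge2$ and $u\in\mathbb R^{k+1}$, consider

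$$2\varphi(|u[0]|)+2\varphi(|u[k]-k|)+\frac1k\sum_{i=1}^{k-1}\varphi(|u[i]-i|)+\sum_{i=0}^{k-1}\varphi(|u[i+1]-u[i]|).$$

For $\varphi(t)=t$, the only minimizer is the ramp $u[i]=i$. For $\varphi(t)=t^0$, this ramp costs $k$, while a single step costs less than $2$.

Conversely, let one pixel be observed $k+2$ times, with values $1,\dots,k,\Lambda,\Lambda$ and $\Lambda>k$. The minimizer for $t^0$ is $\Lambda$. For the potential $t$, it is worse than optimal by a factor tending to $k/2$ as $\Lambda\to\infty$.

Both problems have $\kappa=1$. Thus the vertex in (3) cannot in general be obtained by minimizing the convex member of the family, or its most concave member.

Exact independence of the potential is known for sufficiently sparse solutions [9]. The closest results without such an assumption concern routing to a single sink in a network. Following [10] and [7], Goel and Post [8] proved that one tree is within a factor $16.95$ of optimal for all concave costs, and they asked in which other settings a constant factor is possible. Their problem has the form (2), with $\kappa=1$ and one potential shared by all rows up to weights. Theorems 1 and 2 determine the best factor for every matrix, up to an absolute constant, and allow potentials of different shapes on different rows.

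For first-order differences, graph cuts and linear programming give guarantees for one prescribed prior with arbitrary nonnegative data terms. The factor is $2$ for the counting potential [1, 11], $2+\sqrt2$ for truncated linear potentials [4], and $O(\log k)$ for a general metric on $k$ labels [11, 6]. The case $\psi=\varphi$ is an instance of the 0-extension problem [3]. Theorem 4 does not improve these particular constants. It uses the concavity of the data term to obtain an absolute constant when every row has its own potential, and its output serves all proportional models at once.

### 1.2 Notations

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. A *residual* is a vector $r(u)=Hu-b$. The residuals form a coset of $W$.

Every potential is nondecreasing and subadditive, and satisfies

$$f(s)\min(1,t/s)\le f(t)\le f(s)\max(1,t/s)\qquad(s>0,\ t\ge0). \tag{4}$$

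### 1.3 Outline of the Paper

Section 2 reduces $\mathcal P$ to a one-parameter family. Section 3 proves a dimension-free rounding lemma for arbitrary subspaces. Section 4 proves (3), and Section 5 gives the lower bounds. Section 6 contains the algorithm for first-order differences.

## 2 Preliminaries

### 2.1 Vertices Are Enough

The first lemma is the form of Nikolova's principle that we need.

**Lemma 1.** *For any model $f$ and any $u$, there is a vertex $u'$ with $\mathfrak F_f(u')\le\mathfrak F_f(u)$. In particular, $\mathfrak F_f$ attains its minimum at a vertex.*

*Proof.* If $u$ is not a vertex, take $w\ne0$ orthogonal to all rows with zero residual. Consider the largest closed interval around $0$ on which no entry of $r(u+tw)$ changes sign. By H1, it is not the whole line. On this interval $t\mapsto\mathfrak F_f(u+tw)$ is concave and nonnegative, so at some finite endpoint its value is at most $\mathfrak F_f(u)$. There, the rank of the rows with zero residual is larger. Repeating this step leads to a vertex. The last claim follows because there are finitely many vertices. ∎

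### 2.2 One Parameter Describes the Family

Fix a finite set $T$ of consecutive integer powers of $2$ such that $[\min T,\max T]$ contains all nonzero numbers $|r_e(u)|$ with $u$ a vertex. We show that the models of $\mathcal P$ are comparable to mixtures built from two extreme models.

**Lemma 2.** *Assume H2 or H3. There are potentials $f_e^-,f_e^+$ and a continuous function $\tau>0$ on $(0,\infty)$, with $\tau(t)$ nondecreasing and $\tau(t)/t$ nonincreasing, having the following properties. Put*

$$\mathcal M=\tau(T),\qquad f_{e,M}=\min(f_e^+,Mf_e^-)\quad(M>0).$$

*(i) $f_e^+\asymp\tau f_e^-$ on $(0,\infty)$, and the range of $\tau$ is a compact interval.*

*(ii) For each $f\in\mathcal P$ there are $c_M\ge0$, independent of $e$, such that on $[\min T,\max T]$*

$$D^{-1}\sum_{M\in\mathcal M}c_Mf_{e,M}\ \lesssim\ f_e\ \lesssim\ D\sum_{M\in\mathcal M}c_Mf_{e,M}.$$

*Proof.* **A reference table.** We first define positive functions $\zeta_e$ on $T$. Under H2, let $(\zeta_e)$ be any model of $\mathcal P$.

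Under H3, let $R_-$ and $R_+$ be the pointwise infimum and supremum of the ratios. Then $R_+\le DR_-$ and $R_\pm(2t)/R_\pm(t)\in[\frac12,2]$. Put $R_*=R_-$ at $\min T$, and let $R_*(2t)$ be the point of $[R_-(2t),R_+(2t)]$ nearest to $R_*(t)$. This is the play operator of hysteresis theory, and $R_*(2t)/R_*(t)\in[\frac12,2]$. Set $\zeta_e=R_*$ on data rows and $\zeta_e=\beta$ on prior rows.

For $t,2t\in T$, let $\varrho_e(t)=\zeta_e(2t)/\zeta_e(t)$, and let $\varrho_-(t)$ and $\varrho_+(t)$ be its minimum and maximum over $e$. In both cases $\varrho_+\le2\varrho_-$. Moreover, each $f\in\mathcal P$ has the following property:

$(*)$ The minimum over $e$ of $f_e(2t)/\zeta_e(2t)$ is attained at a row with $\varrho_e(t)=\varrho_-(t)$, and the maximum at a row with $\varrho_e(t)=\varrho_+(t)$.

Under H2 the quotient does not depend on $e$, so $(*)$ is clear. Under H3, if $R_*$ increases from $t$ to $2t$, then $R_*(2t)=R_-(2t)\le R(2t)$. The maximum is then attained on data rows and the minimum on prior rows, as required. A decrease is symmetric. If $R_*$ does not change, all $\varrho_e(t)$ are equal.

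**The extreme models.** Put $\theta=\tau=1$ at $\min T$, and define on $T$

$$\theta(2t)=\frac{\theta(t)}{\varrho_-(t)},\qquad\tau(2t)=\frac{2\varrho_-(t)}{\varrho_+(t)}\,\tau(t),\qquad\zeta_e^-=\theta\zeta_e,\qquad\zeta_e^+=\tau\zeta_e^-.$$

When $t$ doubles, $\zeta_e^-$, $\zeta_e^+$ and $\tau$ are multiplied by $\varrho_e/\varrho_-$, $2\varrho_e/\varrho_+$ and $2\varrho_-/\varrho_+$, respectively. All three factors lie in $[1,2]$.

Extend $\tau$ linearly between points of $T$ and by constants outside. Define potentials by

$$f_e^\pm(t)=\min_{s\in T}\zeta_e^\pm(s)(1+t/s)\quad(t>0),\qquad f_e^\pm(0)=0.$$

Up to a factor $2$, $f_e^\pm(t)$ equals $\zeta_e^\pm(t)$ for $t\in T$, equals $\zeta_e^\pm(\min T)$ for $t\le\min T$, and equals $\zeta_e^\pm(\max T)\,t/\max T$ for $t\ge\max T$. Together with (4), this proves (i).

**The mixture.** Given $f\in\mathcal P$, let $\omega_1$ and $\omega_2$ be the minimum and maximum over $e$ of $f_e/\zeta_e^-$ on $T$. Then $\omega_1\le\omega_2\le D\omega_1$.

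By $(*)$, $\omega_1(2t)$ is attained at a row where $\zeta_e^-(2t)=\zeta_e^-(t)$. Hence $\omega_1$ is nondecreasing. Likewise $\omega_2(2t)$ is attained at a row where $\zeta_e^+(2t)=2\zeta_e^+(t)$, so $\omega_2/\tau$ is nonincreasing. The concave nondecreasing function

$$\Omega(x)=\min_{s\in T}\omega_2(s)\big(1+x/\tau(s)\big)$$

therefore satisfies $\omega_1(t)\le\Omega(\tau(t))\le2\omega_2(t)$ on $T$. For the lower bound, use the first monotonicity when $s\ge t$ and the second when $s<t$.

Interpolating linearly through the origin and the points $(M,\Omega(M))$, $M\in\mathcal M$, gives $\Omega(x)=\sum_Mc_M\min(x,M)$ on $\mathcal M$ with $c_M\ge0$. Thus, on $T$, $f_e$ lies between $(2D)^{-1}$ and $D$ times $\sum_Mc_M\min(\zeta_e^+,M\zeta_e^-)$. By (4), this proves (ii). ∎

From now on we work with

$$\mathcal E_M(x)=\sum_ef_{e,M}(|x_e|).$$

This function is even and subadditive in $x$. For fixed $x$, $\mathcal E_M(x)$ is nondecreasing in $M$ and $\mathcal E_M(x)/M$ is nonincreasing.

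## 3 Rounding without Leaving the Range of $H$

We want to suppress most small entries of a vector of $W$ while changing its large entries only slightly. The result must remain in $W$, and the bounds must not depend on the dimension.

We use the conformal decomposition theorem [16]: every $x\in W$ is a finite sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $x$.

**Lemma 3.** *Let $d\in W$, $s>0$ and $\lambda\ge2$, and let $m\ge0$ be an integer with $\lambda^m\ge\kappa$. There is a random $z\in W$ such that, for every $e$,*

$$\Pr(z_e\ne0)\le\frac{2\kappa|d_e|}s,\qquad\mathbb E|z_e-d_e|\le\min\big(\lambda s,\ 2^{m+3}|d_e|\big).$$

*Proof.* **One step.** This step is a form of Maurey's empirical method. Given $x\in W$ and $t>0$, write a conformal decomposition $x=\sum_i\mu_ig^i$ with $\mu_i>0$ and $\|g^i\|_\infty=t$. Then $\sum_i\mu_i|g^i_e|=|x_e|$, and the nonzero $|g^i_e|$ lie in $[t/\kappa,t]$.

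Let $Z_t(x)=\sum_in_ig^i$, where the $n_i$ are independent Poisson variables with means $\mu_i$. The entry $Z_t(x)_e$ has mean $x_e$, mean absolute value $|x_e|$, and variance at most $t|x_e|$. Hence

$$\Pr\big(Z_t(x)_e\ne0\big)\le\frac{\kappa|x_e|}t,\qquad\mathbb E|x_e-Z_t(x)_e|\le\min\big(2|x_e|,\sqrt{t|x_e|}\big). \tag{5}$$

**Correction at decreasing scales.** Put $s_j=\lambda^js$ and choose $n$ with $\|d\|_\infty\le s_{n+1}$. Using fresh randomness at each step, define

$$x^n=d,\qquad x^j=x^{j+1}-Z_{s_j}(x^{j+1})\quad(j=n-1,\dots,0),\qquad z=d-x^0.$$

Fix $e$ and put $\xi_j=|x^j_e|/s_{j+1}$. Since $s_js_{j+2}=s_{j+1}^2$, (5) shows that the conditional mean of $\xi_j$ given the preceding steps is at most $\sqrt{\xi_{j+1}}$. By Jensen's inequality,

$$\mathbb E\big[\xi_0\mid x^n,\dots,x^j\big]\le\xi_j^{\,2^{-j}}\le1+\xi_j. \tag{6}$$

As $\xi_n\le1$, the first inequality gives $\mathbb E|x^0_e|\le\lambda s$.

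Let $F_j$ be the event that entry $e$ changes for the first time when $x^j$ is formed. Until then it equals $d_e$, so (5) gives

$$\Pr(F_j)\le\kappa|d_e|/s_j,\qquad\mathbb E\big[|x^j_e|;F_j\big]\le2|d_e|.$$

Summing the first estimate over $j$ bounds $\Pr(z_e\ne0)$ as claimed.

Each later step at most doubles the mean absolute value, so $\mathbb E[|x^0_e|;F_j]\le2^{j+1}|d_e|$. By (6), we also have

$$\mathbb E\big[|x^0_e|;F_j\big]\le\lambda s\Big(\frac{\kappa|d_e|}{s_j}+\frac{2|d_e|}{s_{j+1}}\Big)\le2\kappa\lambda^{1-j}|d_e|.$$

Use the former bound for $j\le m$ and the latter for $j>m$. Including the event that entry $e$ never changes, we get

$$\mathbb E|x^0_e|\le\big(1+(2^{m+2}-2)+4\big)|d_e|\le2^{m+3}|d_e|.\qquad∎$$

We now express this in terms of the energies $\mathcal E_M$. The result is analogous to K-closedness in interpolation theory [15].

**Lemma 4.** *Let $(L,\Gamma)$ be either $(\kappa^{1/4},\kappa^{1/2})$ or $(1,\kappa^2)$. For every $d\in W$ and $N>0$ there is a random $z\in W$ such that, for all $M>0$,*

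$$\mathbb E\,\mathcal E_M(z)\lesssim L\min\Big(\mathcal E_M(d),\ \frac MN\,\mathcal E_N(d)\Big), \tag{7}$$

$$\mathbb E\,\mathcal E_M(d-z)\lesssim L\min\big(\mathcal E_M(d),\ \mathcal E_{\Gamma N}(d)\big). \tag{8}$$

*Proof.* If $N<\min\tau$, take $z=d$. If $N>\max\tau$, take $z=0$. In these cases the claims follow from Lemma 2(i). Otherwise, choose $t_0$ with $\tau(t_0)=N$.

For the first pair $(L,\Gamma)$, take $\lambda=16$ and $m=\lceil\log_{16}\kappa\rceil$. For the second, take $\lambda=2\kappa$ and $m=1$. With $L'=16L$, we have in both cases $2^{m+3}\le L'$ and $2\lambda\kappa/L'^2\le\Gamma$. Apply Lemma 3 with $s=2\kappa t_0/L'$. For a fixed row, writing $t=|d_e|$, we obtain

$$\Pr(z_e\ne0)\le L't/t_0,\qquad\mathbb E|d_e-z_e|\le L'\min(t,\Gamma t_0),\qquad\mathbb E|z_e|\le2L't.$$

For any potential $f$, Jensen's inequality and (4) give

$$\mathbb Ef(|z_e|)\lesssim Lf(t),\qquad\mathbb Ef(|d_e-z_e|)\lesssim Lf\big(\min(t,\Gamma t_0)\big). \tag{9}$$

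Taking $f=f_{e,M}$ proves the first bound in each of (7) and (8).

For the second bound in (7), it suffices to show that $\mathbb Ef_e^-(|z_e|)\lesssim Lf_{e,N}(t)/N$. By (9) this mean is $\lesssim Lf_e^-(t)$, so it remains to bound it by $Lf_e^+(t)/N$. If $t\ge t_0$, this follows from $f_e^-(t)\lesssim f_e^+(t)/\tau(t)$. If $t<t_0$, we use $f_e^-(x)\le f_e^-(t_0)(\mathbf 1_{x\ne0}+x/t_0)$ to get

$$\mathbb Ef_e^-(|z_e|)\lesssim L\,\frac t{t_0}f_e^-(t_0)\lesssim\frac LN\,\frac t{t_0}f_e^+(t_0)\le\frac LNf_e^+(t).$$

For the second bound in (8), put $t'=\min(t,\Gamma t_0)$. Then $f_e^+(t')\le f_e^+(t)$, and $f_e^+(t')\lesssim\tau(\Gamma t_0)f_e^-(t)\le\Gamma Nf_e^-(t)$. Hence $f_e^+(t')\lesssim f_{e,\Gamma N}(t)$. Since $f_{e,M}\le f_e^+$, it remains to apply (9) to $f_e^+$. ∎

## 4 One Vertex for the Whole Family

If $b\in W$, the point with zero residual is a vertex that minimizes every objective. We therefore assume $b\notin W$. Let $\mathcal U$ be a nonempty set of vertices, and put

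$$K(M)=\min_{u\in\mathcal U}\mathcal E_M(r(u))>0.$$

The function $K$ is nondecreasing and $K(M)/M$ is nonincreasing.

We construct an auxiliary objective from $K$, then a random residual that is good at every scale in expectation. Finally we show that a minimizer of the auxiliary objective is good at all scales at once.

### 4.1 An Auxiliary Objective

The following selection of scales is standard in real interpolation [2]. A similar selection is used in [8].

**Lemma 5.** *There are $M_1<\dots<M_n$ in $\mathcal M$ such that, with $K_j=K(M_j)$ and $\sigma_j=K_j/M_j$,*

$$\sigma_j\le2^{\,i-j}\sigma_i,\qquad K_i\le2^{\,i-j+1}K_j\qquad(i\le j), \tag{10}$$

*and, for every vector $x$,*

$$\max_{M\in\mathcal M}\frac{\mathcal E_M(x)}{K(M)}\le2\max_j\frac{\mathcal E_{M_j}(x)}{K_j}. \tag{11}$$

*Proof.* Start from $N_1=\min\mathcal M$. Let $M_j$ be the largest $M\in\mathcal M$ with $K(M)\le2K(N_j)$. Let $N_{j+1}$ be the smallest $M\in\mathcal M$ with $K(M)/M<\sigma_j/2$, and stop if there is none.

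Then $M_j<N_{j+1}\le M_{j+1}$. Consequently $\sigma_{j+1}<\sigma_j/2$ and $K(N_{j+1})>2K(N_j)$. Since $K(N_j)\le K_j\le2K(N_j)$, this gives (10).

Let $M\in\mathcal M$, and let $j$ be the largest index with $N_j\le M$. If $M\le M_j$, then $\mathcal E_M\le\mathcal E_{M_j}$ and $K(M)\ge K_j/2$. Otherwise $\mathcal E_M\le(M/M_j)\mathcal E_{M_j}$ and $K(M)\ge M\sigma_j/2$. This proves (11). ∎

Note that $M_{j+1}\ge2M_j$. Partition $\{1,\dots,n\}$ from left to right into blocks $B_1,\dots,B_\ell$. If $k_l$ is the first index not yet used, then

$$B_l=\{j\ge k_l:\ M_j\le\kappa^2M_{k_l}\}.$$

Define

$$\Psi_l(x)=\sum_{j\in B_l}\frac{\mathcal E_{M_j}(x)}{K_j},\qquad\Psi=\sum_l\Psi_l,$$

with $\Psi_l=0$ for integers $l\notin[1,\ell]$. The function $u\mapsto\Psi(r(u))$ is again an objective of the form (2).

### 4.2 A Random Residual Is Good on Every Block

The telescoping construction below is modeled on the simultaneous lifting arguments of interpolation theory [2, 15]. We need to bound the sum over a whole block by $\sqrt\kappa$, although the block may contain on the order of $\log\kappa$ scales.

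**Lemma 6.** *There is a random residual $y$ with $\mathbb E\Psi_l(y)\le Q$ for all $l$, where $Q=C_1\sqrt\kappa$ and $C_1\ge1$ is absolute.*

*Proof.* Let $r^j$ be a residual attaining $K_j$. Put $\rho=\kappa^{1/4}$ and, for $j<n$,

$$d^j=r^{j+1}-r^j\in W,\qquad S_j=K_{j+1}/\sigma_j\in[M_j,M_{j+1}].$$

From $\mathcal E_M(r^j)\le K_j\max(1,M/M_j)$ and the same bound for $r^{j+1}$, we get

$$\mathcal E_M(d^j)\le2\max(K_{j+1},M\sigma_j). \tag{12}$$

Let $z^j$ be given by Lemma 4 for $d^j$, with $(L,\Gamma)=(\rho,\rho^2)$ and $N=S_j/\rho$. Set $y=r^1+\sum_{j<n}z^j$. For every $i$,

$$y=r^i+\sum_{j\ge i}z^j-\sum_{j<i}(d^j-z^j).$$

Apply (7) to the first sum and (8) to the second. By (12),

$$\frac{\mathbb E\,\mathcal E_{M_i}(y)}{K_i}\lesssim1+\sum_{j<n}\gamma_{ij},\qquad
\gamma_{ij}=\begin{cases}\min\big(\rho K_{j+1}/K_i,\ \rho^2\sigma_j/\sigma_i\big),&j\ge i,\\[2pt] \min\big(\rho\,\sigma_j/\sigma_i,\ \rho^2K_{j+1}/K_i\big),&j<i.\end{cases}$$

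By (10), the second entries of the minima give $\gamma_{ij}\le4\rho^22^{-|i-j|}$.

Let $B$ be an interval of indices on which the $M_i$ vary by a factor at most $\sqrt\rho$. Then $|B|\le1+\log_2\rho$. We sum over $i\in B$.

- If $j$ and $j+1$ both lie in $B$, the first entries of the minima give $\gamma_{ij}\le\rho^{3/2}$. These pairs contribute at most $\rho^{3/2}(1+\log_2\rho)^2\lesssim\rho^2$.
- Otherwise $j<\min B$ or $j\ge\max B$. The sum of $2^{-|i-j|}$ over these pairs is bounded by an absolute constant, so they also contribute $\lesssim\rho^2$.

Thus $\sum_{i\in B}\mathbb E\,\mathcal E_{M_i}(y)/K_i\lesssim\rho^2=\sqrt\kappa$. Each block is a union of at most $16$ such intervals. ∎

### 4.3 A Minimizer Cannot Neglect a Block

A bound on the sum $\Psi$ alone would lose a factor $\ell$. To avoid this, we modify a residual on a chosen range of blocks.

Fix a residual $r$. Draw $y$ as in Lemma 6 and put $d=y-r$. Given $y$, let $w^l$ be the random vector of Lemma 4 for $d$, with $(L,\Gamma)=(1,\kappa^2)$ and $N=M_{k_l}$, for $1\le l\le\ell$. Put $w^l=d$ for $l\le0$ and $w^l=0$ for $l>\ell$. For integers $l<l'$, define the random residual

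$$r_{l,l'}=r+w^l-w^{l'}. \tag{13}$$

**Lemma 7.** *Suppose that $\mathbb E\Psi(r_{l,l'})\ge\Psi(r)-1$ for all $l<l'$. Then $\Psi_c(r)\le C_2\sqrt\kappa$ for every $c$, where $C_2$ is absolute.*

*Proof.* Define

$$\varepsilon_l=\sum_{c<l}\Psi_c(w^l)+\sum_{c\ge l}\Psi_c(d-w^l).$$

We claim that

$$\mathbb E[\varepsilon_l\mid y]\le C_0\big(\Psi_l(d)+\Psi_{l+1}(d)\big) \tag{14}$$

with $C_0$ absolute. For $l\notin[1,\ell]$ we have $\varepsilon_l=0$. For $l\in[1,\ell]$, consider the conditional mean of the term of $\varepsilon_l$ belonging to the scale $M_j$.

- If $j<k_l$, it is $\lesssim(\sigma_{k_l}/\sigma_j)\Psi_l(d)$, by (7).
- If $j\in B_l$, it is $\lesssim\mathcal E_{M_j}(d)/K_j$, by (8).
- If $j\ge k_{l+1}$, it is $\lesssim(K_{k_{l+1}}/K_j)\Psi_{l+1}(d)$, by (8) and the inequality $\kappa^2M_{k_l}<M_{k_{l+1}}$.

Summing with the help of (10) proves (14).

Now write $r_{l,l'}$ in three ways, according to the block $c$ on which it is evaluated:

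$$r_{l,l'}=\begin{cases}r+w^l-w^{l'},&c<l,\\ y-(d-w^l)-w^{l'},&l\le c<l',\\ r-(d-w^l)+(d-w^{l'}),&c\ge l'.\end{cases}$$

Subadditivity gives

$$\Psi(r_{l,l'})-\Psi(r)\le\sum_{l\le c<l'}\big(\Psi_c(y)-\Psi_c(r)\big)+\varepsilon_l+\varepsilon_{l'}.$$

Put $\alpha_c=\Psi_c(r)$, so that $\mathbb E\Psi_c(d)\le Q+\alpha_c$. Taking expectations and using the hypothesis, we find

$$\sum_{l\le c<l'}\alpha_c\le(l'-l+1+4C_0)\,Q+C_0\big(\alpha_l+\alpha_{l+1}+\alpha_{l'}+\alpha_{l'+1}\big).$$

We conclude by Widman's hole-filling argument [17]. Fix $c_0$ and put $V_k=\sum_{|c-c_0|\le2k}\alpha_c$. For $k\ge1$, the choice $l=c_0-2k$, $l'=c_0+2k-1$ gives

$$V_{k-1}\le(4k+4C_0)Q+C_0(V_k-V_{k-1}).$$

Hence $V_{k-1}\le\vartheta V_k+4kQ$, where $\vartheta=C_0/(C_0+1)<1$. The sequence $V_k$ is bounded, so iteration yields

$$\alpha_{c_0}=V_0\le4Q\sum_{k\ge1}k\vartheta^{k-1}=4(C_0+1)^2Q.\qquad∎$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $H$ satisfy H1, let $b$ be arbitrary, and let $\mathcal P$ satisfy H2 or H3. Then some vertex $\hat u$ is a $CD^2\sqrt\kappa$-minimizer for every $f\in\mathcal P$.*

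*Proof.* Let $\mathcal U$ be the set of all vertices. By Lemma 1, $\Psi(r(u))$ attains its minimum over $\mathbb R^p$ at a vertex $\hat u$. The residual $r(\hat u)$ satisfies the hypothesis of Lemma 7. By (11),

$$\mathcal E_M(r(\hat u))\le2C_2\sqrt\kappa\,K(M)\qquad(M\in\mathcal M). \tag{15}$$

Let $f\in\mathcal P$, and let $u_f$ be a vertex minimizing $\mathfrak F_f$. By the choice of $T$, Lemma 2(ii) applies to the residuals of both $\hat u$ and $u_f$. Therefore

$$\mathfrak F_f(\hat u)\lesssim D\sum_Mc_M\mathcal E_M(r(\hat u))\lesssim D\sqrt\kappa\sum_Mc_M\mathcal E_M(r(u_f))\lesssim D^2\sqrt\kappa\;\mathfrak F_f(u_f).\qquad∎$$

## 5 Both the Imbalance and the Ratio Matter

### 5.1 The Order $\sqrt\kappa$ Is Optimal for Every Operator

**Theorem 2.** *Let $H$ satisfy H1 with $\kappa>1$, and let $0<\varepsilon<1$. There are weights $w_e>0$, an exponent $\alpha\in(0,1)$ and a vector $b$ with one nonzero entry such that no point is a $(1-\varepsilon)\sqrt\kappa$-minimizer for both models $(w_et)$ and $(w_et^\alpha)$.*

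*Proof.* Take an elementary vector $g$ and rows $i,j$ with $g_i=1$ and $|g_j|=\kappa$. Let $b_j=g_j$, and $b_e=0$ for $e\ne j$. Let $S$ consist of $i$ and all rows outside the support of $g$. Set $w_e=1$ on $S$ and $w_j=\kappa^{-1/2}$. Choose the remaining weights so small that the residual $g-b$ has linear cost at most $1+\varepsilon$.

Suppose that $u$ is a $(1-\varepsilon)\sqrt\kappa$-minimizer for $(w_et)$, and put $x=Hu$. Then

$$\kappa^{-1/2}|x_j-g_j|\le(1-\varepsilon^2)\sqrt\kappa,$$

so $|x_j|\ge\varepsilon^2\kappa$. Since $g$ is elementary, $\max_{e\in S}|x_e|$ is a norm on $W$. Hence $\max_{e\in S}|x_e|\ge c$ for some $c>0$ independent of $u$ and $\alpha$.

For the model $(w_et^\alpha)$, the point $u$ therefore costs at least $c^\alpha$, while the point $0$ costs $\kappa^{\alpha-1/2}$. The quotient $(c/\kappa)^\alpha\sqrt\kappa$ exceeds $(1-\varepsilon)\sqrt\kappa$ when $\alpha$ is small. ∎

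These two models satisfy H2. So, for each $H$ satisfying H1, the best factor $\gamma\ge1$ valid for all $b$ and all families satisfying H2 lies between $\sqrt\kappa$ and $C\sqrt\kappa$. This is a worst case over weights and data. Particular instances may allow a smaller factor.

*Example 2.* Observe all $p\ge4$ samples of a signal and use second-order differences as the prior. For $u=(0,0,1,2,\dots,p-2)$, the rows that annihilate $u$ determine it up to a scalar. Thus $Hu$ is elementary and $\kappa\ge p-2$. With arbitrary weights, this prior admits no factor independent of the signal length.

### 5.2 The Ratios Must Be Comparable

The one-variable objective of [14, Example 1] already forces H3.

**Theorem 3.** *Let the ratios of two pairs $(\psi_1,\varphi_1)$ and $(\psi_2,\varphi_2)$ satisfy $R_1(t)\ge DR_2(t)$ at some $t>0$. Put $\beta=\sqrt{R_1(t)R_2(t)}$. Any common $\gamma$-minimizer of*

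$$\mathfrak F_k(u)=\psi_k(|u-t|)+\beta\varphi_k(|u|),\qquad u\in\mathbb R,\quad k=1,2,$$

*has $\gamma\ge\sqrt D/2$.*

*Proof.* Both minima are positive. If $|u-t|\ge t/2$, then

$$\mathfrak F_1(u)\ge\tfrac12\psi_1(t)\ge\tfrac12\sqrt D\,\beta\varphi_1(t)=\tfrac12\sqrt D\,\mathfrak F_1(t).$$

Otherwise $|u|\ge t/2$, and

$$\mathfrak F_2(u)\ge\tfrac12\beta\varphi_2(t)\ge\tfrac12\sqrt D\,\psi_2(t)=\tfrac12\sqrt D\,\mathfrak F_2(0).\qquad∎$$

This problem has $\kappa=1$. Theorems 1 and 3 therefore give a classification.

**Corollary 1.** *For a family of pairs of potentials, the following are equivalent.*

*(a) There is a finite $\gamma$ such that every problem (1) satisfying H1 with $\kappa=1$ has a common $\gamma$-minimizer for the whole family.*

*(b) The ratios $\psi/\varphi$ of the family agree up to a uniformly bounded factor.*

## 6 A Special Case: First-Order Differences

In this section every row is of one of two kinds:

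- an observation $\langle h_e,u\rangle=u[i]$, with $b_e\in\{0,\dots,\Lambda\}$ for an integer $\Lambda\ge1$;
- a difference $\langle h_e,u\rangle=u[i]-u[j]$ along an edge of an arbitrary graph, with $b_e=0$.

Pixels may be unobserved or observed several times. Assumption H1 means that every connected component contains an observation.

The matrix $H$ is totally unimodular, so $\kappa=1$. At a vertex, each pixel is joined to a fitted pixel by edges with zero difference. Hence vertices take only data values, and we may take $T=\{1,2,\dots,2^{\lceil\log_2\Lambda\rceil}\}$.

### 6.1 A Selection Rule That Is Stable for All Potentials

We will round the linear programming relaxation of [4], which assigns a probability measure to each pixel. Since the rows have different potentials, we need one rule that is stable for all of them. For a single metric, related constructions appear in [3, 12]. The coupling by a shared Poisson process used below is known; see [11, 13].

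**Lemma 8.** *There is a random map $\mu\mapsto X_\mu$ from finitely supported probability measures on $\mathbb Z$ to $\mathbb Z$ such that $X_{\delta_v}=v$ for all $v$, and*

$$\mathbb Ef(|X_\mu-X_\nu|)\lesssim\int f(|x-y|)\,d\pi(x,y) \tag{16}$$

*for every potential $f$ and every coupling $\pi$ of $\mu$ and $\nu$.*

*Proof.* **Choice of a scale.** Let $\chi(t)=\min(1,(t-1)_+)$. For integers $k\ge-1$, put

$$P_k=\iint\chi\big(|x-x'|/2^k\big)\,d\mu(x)\,d\mu(x'),\qquad a_k=(1-4P_k)_+.$$

The sequence $a_k$ is nondecreasing and equals $1$ for large $k$. Take independent uniform variables $U_k\in(0,1)$, shared by all measures. Going down through the levels $k\ge-1$, the measure $\mu$ *stops* at the first level where $U_k>(a_k/a_{k+1})^2$. It reaches level $k$ with probability $a_{k+1}^2$.

If $\mu$ reaches level $k$, then $P_{k+1}<1/4$. With $s=2^{k+2}$, there is consequently an integer $c$ such that $\mu((c-s,c+s))>3/4$. We call this interval a *core* at level $k$.

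**Choice of a point.** If $\mu$ never stops, then $P_{-1}<1/4$, so $\mu$ has an atom of mass greater than $3/4$. Let $X_\mu$ be this atom. In particular, $X_{\delta_v}=v$.

If $\mu$ stops at level $k$, define on $\mathbb Z$

$$\omega_\mu(m)=\Big(\tfrac12-\int\chi\big(|x-m|/(2s)\big)\,d\mu(x)\Big)_+.$$

This function is at least $1/4$ for $|m-c|\le s$, and it vanishes for $|m-c|\ge5s$. For each level, take an independent unit-rate Poisson process of triples (position, height, time) in $\mathbb Z\times[0,1]\times\mathbb R_+$, shared by all measures. Let $X_\mu$ be the position of the earliest point of the level-$k$ process lying below the graph of $\omega_\mu$.

**Size of a disagreement.** Let $\Delta$ denote the integral in (16). Any two cores of $\mu$ intersect, and an atom of mass greater than $3/4$ lies in every core. It follows that $|X_\mu-c|\le5s$ whenever $\mu$ reaches level $k$.

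If both $\mu$ and $\nu$ reach level $k$, the product of their cores has $\pi$-mass greater than $1/2$. On this product, $|X_\mu-X_\nu|\le12s+|x-y|$. Hence

$$f(|X_\mu-X_\nu|)\le48f(2^k)+2\Delta.$$

If neither measure stops, the same argument applied to the two atoms gives the bound $2\Delta$.

Let $p_k$ be the probability that both measures reach level $k$ and exactly one stops there. Let $q_k$ be the probability that both stop at level $k$ and $X_\mu\ne X_\nu$. It remains to show that $\sum_kf(2^k)(p_k+q_k)\lesssim\Delta$.

**Both stop.** By (4),

$$|\omega_\mu-\omega_\nu|\le\int\min\big(1,|x-y|/(2s)\big)\,d\pi\le\Delta/f(2^k).$$

The two supports contain at most $20s$ integers together, and $\sum\omega_\mu\ge s/2$. Given that both measures stop at level $k$, the selected points differ with probability at most

$$\frac{\sum|\omega_\mu-\omega_\nu|}{\sum\max(\omega_\mu,\omega_\nu)}\le\frac{40\Delta}{f(2^k)}.$$

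The events that both stop at level $k$ are disjoint, so $\sum_kf(2^k)q_k\le40\Delta$.

**Exactly one stops.** Put $\eta_k=P_k-P_{k+1}\ge0$, and use primes for the quantities associated with $\nu$. Both measures reach level $k$ with probability at most $\min(a_{k+1},a'_{k+1})^2\le a_{k+1}a'_{k+1}$. When $a_{k+1}>0$, we have $a_k/a_{k+1}=(1-4\eta_k/a_{k+1})_+$. Therefore

$$p_k\le8\,|\eta_ka'_{k+1}-\eta'_ka_{k+1}|\le8|\eta_k-\eta'_k|+32\,\eta'_k\,|P_{k+1}-P'_{k+1}|. \tag{17}$$

Draw $(x,y)$ and $(x',y')$ independently from $\pi$, and put $t=|x-x'|$ and $t'=|y-y'|$. By subadditivity, $\mathbb Ef(|t-t'|)\le2\Delta$. By (4), it follows that

$$f(2^k)\,|P_{k+1}-P'_{k+1}|\le2\Delta.$$

The function $\chi(t/2^k)-\chi(t/2^{k+1})$ takes values in $[0,1]$ and is $2^{-k}$-Lipschitz. For each $t$, it is nonzero for at most two values of $k$. Using (4) again,

$$\sum_kf(2^k)|\eta_k-\eta'_k|\le4\,\mathbb Ef(|t-t'|)\le8\Delta.$$

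Since $\sum_k\eta'_k\le1$, (17) gives $\sum_kf(2^k)p_k\le128\Delta$. ∎

### 6.2 The Common Vertex Can Be Computed

**Theorem 4.** *Consider a problem of this section satisfying H1. Let $f$ be any model whose values $f_e(t)$, $t\in T$, are rational and given as input. A randomized algorithm with expected running time polynomial in the input size returns a vertex that is a $C'$-minimizer for every model $\tilde f$ such that $\tilde f_e/f_e$ does not depend on $e$. The constant $C'$ is absolute.*

*Proof.* These models form a family satisfying H2. In Lemma 2, take $\zeta_e=f_e$. The functions $f_e^\pm$ and $\tau$ are then piecewise linear on $(0,\infty)$ and computable in polynomial time. The case $b\in W$ is solved directly, so assume $b\notin W$.

We first note how to carry out Lemmas 1 and 3. For Lemma 1, move a flat component containing no fitted pixel, up or down, until it meets a neighboring value or one of its data values. One of the available moves does not increase the cost, and no new values are created.

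For Lemma 3, write $d=Hw$ and take $z=H\tilde w$, where $\tilde w[i]=s\lfloor w[i]/s+U\rfloor$ and $U$ is uniform on $[0,1)$. Each $z_e$ is one of the two multiples of $s$ adjacent to $d_e$ and has mean $d_e$. Thus $\Pr(z_e\ne0)\le|d_e|/s$ and $\mathbb E|z_e-d_e|\le\min(s,2|d_e|)$, as required.

**One candidate per scale.** For each $M\in\mathcal M$, minimize

$$\sum_e\int f_{e,M}(|x-y|)\,d\pi_e$$

over probability measures $\mu_i$ on the set of data values and couplings $\pi_e$. For an edge $\{i,j\}$, $\pi_e$ couples $\mu_i$ with $\mu_j$. For an observation of pixel $i$, it couples $\mu_i$ with $\delta_{b_e}$. This is a linear program of polynomial size. Since vertices take only data values, its value is at most $\min_u\mathcal E_M(r(u))$.

Set $u[i]=X_{\mu_i}$. By Lemma 8, the expected cost is at most an absolute constant times the value of the program. Repeat the draw until the cost is at most twice this bound, and then pass to a vertex by Lemma 1.

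A draw takes polynomial expected time. Only $O(1+\log\Lambda)$ levels matter. At each level, the Poisson process can be restricted to a union of at most $p$ intervals of $10s$ integers. It then amounts to shared rejection sampling, with acceptance probability at least $1/(20p)$ for each measure.

Let $\mathcal U$ be the set of vertices obtained. The corresponding function $K$ of Section 4 satisfies

$$K(M)\lesssim\min_u\mathcal E_M(r(u))\qquad(M\in\mathcal M). \tag{18}$$

**Combining the candidates.** Here $Q=C_1$ and $\ell\le|T|$. Draw $y$ as in Lemma 6 until $\Psi(y)\le2\ell Q$. By Lemma 1, pass to a vertex residual $r$ without increasing $\Psi$. While $\max_c\Psi_c(r)>C_2$, repeat the following steps.

1. Choose a pair $l<l'$ uniformly in $\{0,\dots,\ell+1\}$, and draw $r_{l,l'}$ as in (13).
2. If $\Psi(r_{l,l'})\le\Psi(r)-\frac12$, replace $r$ by a vertex residual obtained from $r_{l,l'}$ by Lemma 1.

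As long as the loop continues, Lemma 7 provides a pair with $\mathbb E\Psi(r_{l,l'})<\Psi(r)-1$. It can be taken in the stated range, because $w^l$ is constant for $l\le0$ and for $l>\ell$. By Markov's inequality, a draw for this pair is accepted with probability at least $1/(2\Psi(r))\ge1/(4\ell Q)$. There are at most $4\ell Q$ acceptances, so the expected number of iterations is $O(\ell^4)$. Each iterate is a vertex, so bit lengths do not accumulate.

At termination, (15) holds with $\kappa=1$. Together with (18), the last display in the proof of Theorem 1 gives the claim. ∎

## 7 Concluding Notes

With concave fidelity and concave regularization, the operators and the data determine the vertices. We have shown that $\beta$ and the ratio $\psi/\varphi$ then suffice to select a vertex that is optimal within a factor $O(\sqrt\kappa)$. This vertex is an exact global minimizer of one auxiliary concave objective, and it keeps the structure described in [14].

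The results concern objective values and do not assert that the images selected by different potentials are close to each other. The constants are too large to be numerical guarantees in practice. We proved polynomial running time only for observations of single pixels and first-order differences. Finally, the dependence on $\kappa$ is settled up to a constant, but the dependence on $D$ is only known to lie between $\sqrt D$ and $D^2$.
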